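\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}

\title{A short proof of the parabolic subdivision theorem\\
for conjugates of nonconvex bivariate quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmarkar and Lucet conjugate a bivariate piecewise linear-quadratic (PLQ)
function by convexifying each quadratic piece, conjugating the resulting
rational functions, and taking maxima. Their main theorem says that the maxima
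arising from a quadratic piece admit parabolic subdivisions. We give a short
proof that needs no formula for the convex envelope and no symbolic
computation. It applies to any quadratic on any finite union of polyhedra,
bounded or not.

They also assert that the conjugate of every bivariate PLQ function has a
parabolic subdivision, computable in linear time. These two wider assertions
are false: two triangles can force a circular boundary, and $O(n)$ triangles
can force $n^2$ distinct boundary curves. We prove that the conjugate is always
piecewise quadratic on a conic subdivision, and that a formula for it as a
maximum can be computed in linear time.
\end{abstract}

\section{Introduction}\label{s:intro}

Conjugates of nonconvex piecewise linear-quadratic (PLQ) functions matter for
two reasons. Conjugation is a basic operation of computational convex analysis,
and applying it twice gives the convex envelopes used in global optimization.
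To store a conjugate exactly, one must know which expressions occur in it and
which curves separate them.

For convex bivariate PLQ functions, the conjugate is again PLQ and can be
computed in linear time~\cite{GL,HL}. Karmarkar and Lucet~\cite{KL} treat
nonconvex functions. They split the convex envelope of each quadratic piece
into rational pieces (Step~1), conjugate these (Step~2), and take maxima, first
within one quadratic piece (Step~3a) and then across pieces (Step~3b). Their
main theorem~\cite[Theorem~6]{KL} states that the maximum of two conjugates in
Step~3a admits a parabolic subdivision. The argument uses Locatelli's
classification of the envelopes~\cite{Loc}, Kumar's conjugation of rational
functions~\cite{Kumar}, identities checked by computer algebra, and an
adjacency argument meant to avoid comparing two quadratic expressions. The
sequel~\cite{KL2} gives closed formulas for Steps~1 and~2 on triangles, and
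refers to~\cite{KL} for the maximum.

We work with the quadratic itself, and the ingredients have precedents. For
indefinite functions, the reduction to vertices and strictly convex edges is
used by Locatelli and Schoen~\cite{LS} and Locatelli~\cite{Loc}, and on
nonconvex polygons by G\"o\ss{} et al.~\cite{GKKK}. For the function $xy$, the
fact that two edges tie along one or two lines is \cite[Lemma~5.1]{Loc}; see
the coordinate formulas in \cite[Section~3.2.1]{GKKK}. Its Euclidean
counterpart is the familiar fact that Voronoi diagrams of segments consist of
lines and parabolas. Comparing quadratics on overlapping polyhedra is standard
in parametric programming; see~\cite{FAM}.

This note makes three contributions.
\begin{enumerate}
\item We prove that the conjugate of any quadratic on any finite union of
polyhedra is piecewise quadratic on a parabolic subdivision
(Theorem~\ref{t:main}). The only calculation is a difference of two squares.
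The theorem of Karmarkar and Lucet follows in full, for any number of
conjugates (Corollary~\ref{c:KL}).
\item For an arbitrary bivariate PLQ function, the same proof shows that the
conjugate is piecewise quadratic on a conic subdivision. It also gives an exact
formula in linear time (Section~\ref{s:alg}).
\item We disprove the two wider claims in the abstract of~\cite{KL}. When the
pieces carry different quadratics, a parabolic subdivision need not exist
(Examples~\ref{e:circle} and~\ref{e:hyperbola}), and an explicit subdivision
cannot be computed in linear time (Proposition~\ref{p:lower}).
\end{enumerate}

Section~\ref{s:prelim} fixes the notation, Section~\ref{s:conj} contains the
proof, Section~\ref{s:examples} gives the examples, and
Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

The indicator $I_S$ is $0$ on $S$ and $+\infty$ elsewhere. The conjugate of $f$
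is $f^*(s)=\sup_x(s^Tx-f(x))$, and $\dom f^*=\{s:f^*(s)<+\infty\}$. We write
$\aff$ for the affine hull and $\ri$ for the relative interior. A
\emph{quadratic} is a polynomial on $\R^2$ of degree at most two. We consider
\begin{equation}\label{eq:f}
  f=\min_{1\le i\le m}(q_i+I_{P_i}),\qquad\text{so that}\qquad
  f^*=\max_{1\le i\le m}(q_i+I_{P_i})^*,
\end{equation}
where the $q_i$ are quadratics and the $P_i\subset\R^2$ are nonempty polyhedra.
Every proper bivariate PLQ function has this form. Cutting along the coordinate
axes if necessary, we assume that no $P_i$ contains a line.

A nonzero quadratic with second-degree part $as_1^2+bs_1s_2+cs_2^2$ is
\emph{parabolic} if $b^2=4ac$; this includes nonzero affine functions. As
in~\cite{KL}, a \emph{parabolic region} is defined by finitely many
inequalities $h\ge0$ with $h$ parabolic. A \emph{parabolic subdivision} writes
a convex set as a finite union of such regions, any two of which meet within
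the zero set of a parabolic polynomial. Allowing all nonzero quadratics $h$
defines a \emph{conic subdivision}. A function \emph{keeps its sign} on a set
if it is nonnegative throughout or nonpositive throughout.

An \emph{entity} $F$ is a nonempty face of some $P_i$, possibly $P_i$ itself,
taken together with the quadratic $q=q_i$. Let $Q$ be the Hessian of $q$. We
call $F$ \emph{regular} if $d^TQd>0$ for every nonzero $d$ parallel to $F$.
Vertices are regular. If $F$ is regular, then $s^Tx-q(x)$ has a unique
maximizer $x_F(s)$ on $\aff F$, and we denote the maximum value by $g_F(s)$.
The map $x_F$ is affine and $g_F$ is a quadratic. For a vertex $v$ we have
$g_v(s)=s^Tv-q(v)$, and for a two-dimensional entity $g_F=q^*$. For an edge,
take \emph{any} $p\in\aff F$ and a direction $d$ of $F$ with $d^TQd=1$.
Maximizing over the points $p+td$ gives
\begin{equation}\label{eq:edge}
  g_F(s)=s^Tp-q(p)+\tfrac12\,t_F(s)^2,\qquad
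  t_F(s)=d^T(s-\nabla q(p)),
\end{equation}
and $x_F(s)=p+t_F(s)d$.

Describe a regular entity $F$ inside $\aff F$ by inequalities $\lambda_k\ge0$,
with each $\lambda_k$ affine and nonconstant on $\aff F$. The affine functions
$\lambda_k\circ x_F$ are the \emph{tests} of $F$; a vertex has none. They are
nonconstant, because $x_F(\nabla q(p))=p$ for all $p\in\aff F$. We have
$x_F(s)\in F$ exactly when all the tests are nonnegative at $s$, and
$x_F(s)\in\ri F$ exactly when they are all positive.

\section{Computing Conjugates}\label{s:conj}

We first express $f^*$ through the quadratics $g_F$, then compare two of them,
and combine the two facts in Theorem~\ref{t:main}.

\begin{proposition}\label{p:formula}
The set $\dom f^*$ is a possibly empty polyhedron. For $s\in\dom f^*$,
\begin{equation}\label{eq:max}
  f^*(s)=\max\{g_F(s): F\text{ regular},\ x_F(s)\in F\},
\end{equation}
and the maximum is attained by some $F$ with $x_F(s)\in\ri F$.
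\end{proposition}

\begin{proof}
By~\eqref{eq:f} we may assume $f=q+I_P$. Put $u(x)=s^Tx-q(x)$. Each term
in~\eqref{eq:max} is a value of $u$ on $P$, so it is at most $f^*(s)$. Suppose
$u$ attains its maximum on $P$, and let $F$ be an entity of least dimension
containing a maximizer $x$. Then $x\in\ri F$. So for every nonzero $d$ parallel
to $F$ we have $d^T\nabla u(x)=0$ and $d^TQd\ge0$. If $d^TQd=0$, then $u$ is
constant on the line $x+\R d$, which meets a smaller entity because $F$
contains no line. This is a contradiction. Hence $F$ is regular and $x=x_F(s)$,
which completes the proof for bounded $P$.

For unbounded $P$ it remains to show that $\dom f^*$ is polyhedral and that a
finite supremum is attained. (The latter is the Frank--Wolfe
theorem~\cite{FW}.) We prove both by induction on $\dim P$. If $P$ is regular,
then $-u$ is coercive on $P$ for every $s$, and both hold. Otherwise $u$ is
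convex along some direction $d\ne0$ parallel to $P$ and independent of $s$. Let
$\psi(s)$ be the supremum of $u$ over the proper faces of $P$. If the lines
parallel to $d$ meet $P$ in bounded segments, then $f^*=\psi$. If not, then,
after possibly reversing $d$, the set $P$ is a union of rays in direction $d$
starting in proper faces. A convex function on a ray is bounded above exactly
when it is nonincreasing. Thus $f^*=\psi+I_H$, where
$H=\{s:d^Ts\le\inf_{x\in P}d^T\nabla q(x)\}$ is a halfplane or is empty. In
either case both properties pass from the proper faces to $P$.
\end{proof}

\begin{lemma}\label{l:compare}
If two regular entities $F$ and $G$ carry the same quadratic $q$, then
$g_F-g_G$ keeps its sign on $\R^2$, or is parabolic, or is a product of two
nonzero affine functions.
\end{lemma}

\begin{proof}
If one of them, say $F$, is two-dimensional, then $g_F=q^*\ge g_G$. If they are
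nonparallel edges, use the point where their lines meet as $p$
in~\eqref{eq:edge} for both. Then
\[
  g_F-g_G=\tfrac12(t_F-t_G)(t_F+t_G).
\]
Otherwise at most one edge direction $d$ is involved. The second-degree part of
$g_F-g_G$ is then a multiple of $(d^Ts)^2$, so $g_F-g_G$ is parabolic or zero.
\end{proof}

\begin{theorem}\label{t:main}
Let $f$ be as in~\eqref{eq:f}. Then $\dom f^*$ has a conic subdivision on each
region of which $f^*$ equals one of the quadratics $g_F$. If all the $q_i$ are
equal, the subdivision can be chosen parabolic.
\end{theorem}

\begin{proof}
Let $\mathcal H$ consist of all tests and all differences $g_F-g_G$ that do not
keep their sign on $\R^2$. If all the $q_i$ are equal, replace each
nonparabolic difference by its two affine factors from Lemma~\ref{l:compare},
so that every member of $\mathcal H$ is parabolic. The sets
\[
  C_\sigma=\{s\in\dom f^*:\ \sigma_h\,h(s)\ge0\text{ for all }h\in\mathcal H\},
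  \qquad \sigma\in\{-1,1\}^{\mathcal H},
\]
cover the polyhedron $\dom f^*$, and any two meet within the zero set of some
$h\in\mathcal H$. They therefore form a subdivision of the required kind.

Fix $\sigma$, and let $A$ be the set of regular entities all of whose tests $h$
have $\sigma_h=1$. For $s\in C_\sigma$ we have $x_F(s)\in F$ if $F\in A$, and
$x_F(s)\notin\ri F$ if $F\notin A$. By Proposition~\ref{p:formula},
$f^*=\max_{F\in A}g_F$ on $C_\sigma$. Every difference $g_F-g_G$ keeps its sign
on $C_\sigma$, so a single $g_F$ is the maximum throughout $C_\sigma$.
\end{proof}

\subsection{Pieces of the convex envelope}

Theorem~\ref{t:main} already describes the final output of Step~3a. To recover
the statement of~\cite{KL} about the intermediate maxima, we check that passing
to the convex envelope does not change the conjugates of the pieces.

Let $P$ be a two-dimensional polytope and let $e=\co(q+I_P)$ be the convex
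envelope. In the setting of~\cite{KL}, $e$ is given by rational functions
$N_j/D_j$ on finitely many sets $R_j$ with union $P$, so that $D_je=N_j$ on
$R_j$. We merge cells that carry the same formula. Thus the $N_j/D_j$ are
distinct, and each $R_j$ is a finite union of two-dimensional polytopes.

We use two textbook facts about the envelope of a continuous function on a
polytope \cite[Sections~10 and~17]{Roc}. First, $e$ is continuous on $P$.
Second, each $x\in P$ is a convex combination $\sum_l\mu_lx_l$ of points of $P$
with $\mu_l>0$ and $e(x)=\sum_l\mu_lq(x_l)$. Since $e\le q$, equality then
holds in Jensen's inequality for $e$, so $e$ is affine on $T=\co\{x_l\}$.

\begin{lemma}\label{l:cells}
For every $j$, $(e+I_{R_j})^*=(q+I_{R_j})^*$.
\end{lemma}

\begin{proof}
Take $x\in R_j$ at which none of the nonzero polynomials $N_kD_j-N_jD_k$,
$k\ne j$, vanishes. Take $T$ as above, and an affine function $\ell$ equal to
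$e$ on $T$. For $k\ne j$, the polynomial $N_k-\ell D_k$ vanishes on $T\cap R_k$
but not at $x$, so $T\cap R_k$ is nowhere dense in $T$. As $R_j$ is closed,
$T\subset R_j$. Therefore
\[
  s^Tx-e(x)=\sum_l\mu_l\bigl(s^Tx_l-q(x_l)\bigr)\le(q+I_{R_j})^*(s).
\]
Such points $x$ are dense in $R_j$, so $(e+I_{R_j})^*\le(q+I_{R_j})^*$. The
reverse inequality follows from $e\le q$.
\end{proof}

Merging served only to obtain $T\subset R_j$. The lemma and its corollary
therefore also hold for unmerged cells that are unions of such sets $T$, as
when an affine piece is triangulated using points where $e=q$.

\begin{corollary}\label{c:KL}
For every nonempty set $J$ of indices, $\max_{j\in J}(e+I_{R_j})^*$ is
piecewise quadratic on a parabolic subdivision of $\R^2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:cells} the maximum is $(q+I_S)^*$, where
$S=\bigcup_{j\in J}R_j$ is bounded. Apply Theorem~\ref{t:main}.
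\end{proof}

The case $|J|=2$ is \cite[Theorem~6]{KL}. The case $|J|=1$ excludes fractional
expressions, as in \cite[Proposition~1]{KL}, and the general case gives
\cite[Proposition~7]{KL}.

\subsection{Algorithm}\label{s:alg}

Suppose each $P_i$ is given by its vertices and edges, and there are $N$
entities in total. For each entity, decide whether it is regular. If it is,
record $g_F$ and its tests, which requires solving a linear system of order at
most two. If it is not, record the set $H$ from the proof of
Proposition~\ref{p:formula} whenever one arises. The intersection of these sets
is $\dom f^*$. Each entity costs time proportional to its number of faces. So
$O(N)$ arithmetic operations produce the exact formula~\eqref{eq:max}, and
$O(N)$ more evaluate it at a point.

If the number of edges per piece is bounded, the construction in
Theorem~\ref{t:main} applied to one piece takes a bounded number of arithmetic
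operations and square roots. Explicit parabolic subdivisions for all the
functions $(q_i+I_{P_i})^*$, which are the output of Steps~1--3a, are thus
obtained in linear total time. Proposition~\ref{p:lower} below shows that this
bound cannot extend to Step~3b.

\section{Examples}\label{s:examples}

In this section $z=(x,y)$ denotes a primal point and $|\cdot|$ is the Euclidean
norm.

\subsection{Verification}

\begin{example}
The running example of~\cite{KL} is $xy$ on the hexagon with vertices
$(-5,-4)$, $(0,-4)$, $(2,0)$, $(2,1)$, $(1,3)$, $(-5,5)$. Its regular entities
are the six vertices and the edge $E$ from $(0,-4)$ to $(2,0)$. With $p=(0,-4)$
and $d=(\frac12,1)$, formula~\eqref{eq:edge} gives
$g_E(s)=\frac18(s_1+2s_2+4)^2-4s_2$, and $x_E(s)\in E$ exactly when
$|s_1+2s_2|\le4$. The tie with the vertex $(-5,5)$ is the parabola
$(s_1+2s_2)^2+48s_1-56s_2=184$, in agreement with \cite[Example~4]{KL}.
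\end{example}

\subsection{Boundaries that are not parabolic}

Suppose $f^*$ is polynomial on each region of a conic subdivision of $\R^2$. A
point where no defining polynomial vanishes is interior to a region, so $f^*$
is differentiable there. Hence, if $f^*$ is nondifferentiable along an arc of a
nondegenerate conic, some defining polynomial vanishes at infinitely many
points of that conic. By B\'ezout's theorem, \emph{the equation of the conic
is, up to a scalar, one of the defining polynomials.}

\begin{example}[A circle]\label{e:circle}
On the unit square $[0,1]^2$ let
\[
  f(x,y)=\begin{cases}
    \frac12(x^2+y^2), & x+y\ge1,\\[2pt]
    x+y-xy-\frac12,   & x+y\le1.
  \end{cases}
\]
The two quadratics differ by $\frac12(x+y-1)^2$, so $f$ is a continuously
differentiable PLQ function on two triangles. Let $s$ lie in the upper
triangle. The maximum of $s^Tz-f(z)$ over that triangle is $\frac12|s|^2$. On
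the lower triangle $f$ is concave along rays from the origin, so the maximum
there is attained at the origin or on the common edge. Hence
\[
  f^*(s)=\tfrac12\max\{s_1^2+s_2^2,\,1\}
\]
on the upper triangle. The unit circle crosses the interior of that triangle,
so $f^*$ has no parabolic subdivision.

For $s$ on this arc, both $0$ and $s$ are maximizers. Thus
$f^{**}(z)=|z|-\frac12$ on the quarter disc, and the assertion that PLQ
functions have piecewise rational biconjugates \cite[Theorem~10]{KL2} also
needs a restriction.
\end{example}

Requiring all pieces to be indefinite does not help.

\begin{example}[A hyperbola]\label{e:hyperbola}
On the quadrilateral $\{x,y\ge0,\ 1\le x+y\le3\}$ let
\[
  f(x,y)=\tfrac12(x^2+y^2)+2xy+\min\{0,\,3x+y-3\}.
\]
This function is continuous and has two triangular pieces with the same
indefinite Hessian. It is concave in the direction $(1,-1)$, so only the two
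edges on the axes matter. There $f(x,0)=\frac12x^2$ and
$f(0,y)=\frac12y^2+y-3$, whence
\[
  f^*(s)=\tfrac12\max\{s_1^2,\ (s_2-1)^2+6\}
  \qquad\text{on }[1,3]\times[2,4].
\]
The hyperbola $s_1^2-(s_2-1)^2=6$ passes through the interior point
$(\sqrt8,1+\sqrt2)$, so again there is no parabolic subdivision.
\end{example}

\subsection{Size of the output}

The next construction is in the spirit of the quadratic lower bound for convex
hulls of spheres in three dimensions~\cite{BCDDY}.

\begin{proposition}\label{p:lower}
For every $n\ge1$ there is a continuous PLQ function $f$, defined on a
rectangle triangulated by $O(n)$ triangles, such that every conic subdivision
on which $f^*$ is piecewise quadratic uses at least $n^2$ distinct polynomials.
Listing such a subdivision therefore takes $\Omega(n^2)$ time.
\end{proposition}

\begin{proof}
Let $r=n+1$, $M=2r^2$, $R=[0,M]\times[0,r]$ and $v_i=(2ri,0)$. With $i$ and $j$
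ranging over $1,\dots,n$, define on $R$
\[
  f(z)=\tfrac12|z|^2+\min\Bigl\{\min_jM|y-j|,\
        \min_iM\|z-v_i\|_1-\tfrac12r^2\Bigr\}.
\]
For $y\ge1$ the first inner minimum is the smaller one, since
$M(y-1)\le My-\frac12r^2$. This part of $R$ splits into $O(n)$ horizontal
strips on which $f$ is quadratic. The lines $x\in r\mathbb Z$ cut the part
$y\le1$ into $2r$ rectangles. On each of them both inner minima are affine, so
one more cut suffices. The resulting subdivision has $O(n)$ vertices and edges,
and can be refined to a triangulation with $O(n)$ triangles.

If $|a|\le M$, then $\frac12(a-t)^2+M|t|$ is minimized at $t=0$. So when we
conjugate each term of the minimum at $s\in R$, the maximizers are $(s_1,j)$
and $v_i$, which lie in $R$. This gives
\[
  2f^*(s)=|s|^2-\min\Bigl\{\min_j(s_2-j)^2,\ \min_i|s-v_i|^2-r^2\Bigr\},
  \qquad s\in R.
\]
At the interior point $(2ri+\sqrt{r^2-j^2},\,j)$ of $R$, the terms $(s_2-j)^2$
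and $|s-v_i|^2-r^2$ vanish and all other terms in the minimum are positive.
Near this point, $f^*$ is therefore nondifferentiable along the parabola
\[
  (s_1-2ri)^2+2js_2=r^2+j^2 .
\]
These $n^2$ parabolas are nondegenerate and distinct, and the equation of each
must occur among the defining polynomials.
\end{proof}

\section{Conclusion}\label{s:conclusion}

The parabolic subdivision theorem follows from two facts: some maximizer is a
stationary point on a regular entity, and two nonparallel edges of one
quadratic compete through a difference of squares. With different quadratics
the conjugate remains piecewise quadratic, but circles and hyperbolas occur as
boundaries. Linear time is achievable for the formula~\eqref{eq:max}, and is
not achievable in general for an explicit subdivision.

\subsection{Future Work}

The subdivision in Theorem~\ref{t:main} was chosen to keep the proof short and
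is far from minimal. It would be useful to convert~\eqref{eq:max} into a
subdivision with few regions in time close to the combined size of the input
and the output.

\begin{thebibliography}{99}

\bibitem{BCDDY}
J.-D. Boissonnat, A. C\'er\'ezo, O. Devillers, J. Duquesne, M. Yvinec.
An algorithm for constructing the convex hull of a set of spheres in dimension
$d$. \emph{Comput. Geom.} 6 (1996), 123--130.

\bibitem{FW}
M. Frank, P. Wolfe. An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.} 3 (1956), 95--110.

\bibitem{FAM}
A. Fuchs, D. Axehill, M. Morari. Efficient evaluation of mp-MIQP solutions
using lifting. arXiv:1311.4752 (2013).

\bibitem{GL}
B. Gardiner, Y. Lucet. Computing the conjugate of convex piecewise
linear-quadratic bivariate functions. \emph{Math. Program.} 139 (2013),
161--184.

\bibitem{GKKK}
A. G\"o\ss, J. Krause, M. Kuchlbauer, T. Kuen. On convex envelopes of bilinear
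terms over polygonal domains. arXiv:2610.39826 (2026).

\bibitem{HL}
T. Haque, Y. Lucet. A linear-time algorithm to compute the conjugate of convex
piecewise linear-quadratic bivariate functions. \emph{Comput. Optim. Appl.} 70
(2018), 593--613.

\bibitem{KL}
T. Karmarkar, Y. Lucet. A linear-time algorithm to compute the conjugate of
nonconvex bivariate piecewise linear-quadratic functions. arXiv:2505.06442
(2025).

\bibitem{KL2}
T. Karmarkar, Y. Lucet. Computing the convex envelope of bivariate piecewise
linear-quadratic functions in linear time. arXiv:2609.19343 (2026).

\bibitem{Kumar}
D. Kumar. \emph{Conjugate of some rational functions and convex envelope of
quadratic functions over a polytope}. Master's thesis, University of British
Columbia, 2019.

\bibitem{Loc}
M. Locatelli. Polyhedral subdivisions and functional forms for the convex
envelopes of bilinear, fractional and other bivariate functions over general
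polytopes. \emph{J. Global Optim.} 66 (2016), 629--668.

\bibitem{LS}
M. Locatelli, F. Schoen. On convex envelopes for bivariate functions over
polytopes. \emph{Math. Program.} 144 (2014), 65--91.

\bibitem{Roc}
R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
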